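\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\calp}{\mathcal P}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Sharp Worst-Case Iteration Estimates for\\ GMRES on Bordered Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the border of a pseudo-arclength Jacobian, or any
modification of low rank, can slow down GMRES in exact arithmetic. In the
worst case, at a fixed condition number, one border turns $k$ iterations
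into order $k^2$.

Suppose that $\|p(A)\|\le\theta\le 1/2$ for a polynomial $p$ of degree at
most $k$ with $p(0)=1$. Let $B$ arise from $A$ through $r$ rank-one updates
or borders, and let $\kappa$ bound the joint condition number of $A$ and
$B$. Fix $r$, $\theta$ and the tolerance, and let $k,\kappa\to\infty$. For
odd $r$, the largest number of iterations that $B$ can require, over all
dimensions and right-hand sides, is asymptotic to
\[
\frac{r+1}{4}\,\frac{k^2\log\kappa}{\log(1/\theta)} .
\]
For even $r$ the constant lies between $r/4$ and $(r+1)/4$. For $r=1$ the
worst case is realized by pseudo-arclength Jacobians with exact tangents.
If we know only that $k$ GMRES steps reduce every residual for $A$ by the
factor $\theta$, the upper bound holds with constant $r+1$. If $A$ is
normal, $O(rk\log(k\kappa))$ iterations suffice, whatever its spectrum.
\end{abstract}

\noindent{\bf Key words.} Pseudo-arclength continuation, GMRES, bordered
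matrix, low-rank update, simple fold, harmonic measure

\smallskip
\noindent{\bf AMS subject classifications.} 65F10, 65H10, 65H20, 30C85

\section{Introduction}

Pseudo-arclength continuation follows a curve of solutions of
$G(u,\lambda)=0$ past the folds at which the Jacobian $G_u$ becomes
singular \cite{govaerts,keller}. It appends one scalar equation to $G$, so
each Newton step requires a solve with a matrix $F_x$ made of $G_u$ and one
more row and column. In large problems the solver is often GMRES
\cite{gmres}. Preconditioners are designed and analyzed for $G_u$, and one
would like to know what the border does to the iteration count.

Dickson, Kelley, Ipsen and Kevrekidis \cite{dkik} showed that it does very
little when $G_u=I+K+E$, with $K$ of low rank and $E$ small. Their bound on
the number of iterations that precede fast convergence grows by only two.
In this splitting the matrix $I+E$ is so good that a single GMRES step
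reduces every residual. An indefinite or imperfectly preconditioned problem
takes $k>1$ steps to do that, and $k$ may be large. This paper treats
arbitrary $k$.

Our main goal (\S\ref{sec:upper}) is to find the worst-case iteration count
after $r$ borders or rank-one updates. Counting degrees of minimal
polynomials suggests about $(r+1)k$. The true order is $rk^2\log\kappa$,
where $\kappa$ is a joint condition number of the two matrices, and it does
not depend on the dimension. When the convergence for the original matrix
is certified by one polynomial for all right-hand sides, and $r$ is odd, we
also find the leading constant. For normal matrices the loss is only a
factor of order $r\log(k\kappa)$.

We then apply the upper bounds to Newton-GMRES continuation
(\S\ref{sec:newton}). They require control of $G_u$ only up to a change of
low rank, so they remain valid at a simple fold.

Finally (\S\ref{sec:example}) we construct the matching examples. One is a
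continuation problem whose solution path is a straight line and whose
Jacobians have condition numbers at most $2000$. A hundred GMRES steps
halve every residual for $G_u$, and yet for one right-hand side five
thousand steps for $F_x$ change the residual norm by less than one part in
$10^{13}$. Thus the conclusion of \cite{dkik} does not extend to general
Jacobians.

Perturbations of the identity are studied in \cite{cikm,carr,kkq,moret}.
Blechta \cite{blechta} replaces the identity by an operator for which every
GMRES step reduces the residual, proves stability under compact
perturbations, and raises the question of reduction every $k$ steps.
Nevanlinna \cite{nev93} shows that compact perturbations do not change the
asymptotic convergence factor. Our concern is the number of steps that pass
before such a rate is felt. Bounds that are robust under low-rank
perturbations are derived from the growth of the resolvent in
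\cite{hyvonen,nev26}, and the idea of clearing its poles with a determinant
comes from that line of work. We are not aware of an earlier sharp estimate
of the dependence on $k$, or of an earlier example of the quadratic
slowdown.

\section{Background}

We fix notation for continuation in \S\ref{sec:arc} and for GMRES in
\S\ref{sec:gmres}, and collect some facts from complex analysis in
\S\ref{sec:harm}. Norms are Euclidean, logarithms are natural, and
arithmetic is exact.

\subsection{Pseudo-arclength continuation}\label{sec:arc}

Let $G:\R^{N+1}\to\R^N$ be continuously differentiable, and write
$x=(u,\lambda)$ and $G_x=(G_u\ \ G_\lambda)$. Given a point $x_0$ of the
path and an approximate unit tangent $\dot x_0=(\dot u_0,\dot\lambda_0)$,
the next point solves $G(x)=0$ together with $\dot x_0^T(x-x_0)=ds$. The
Jacobian of this system is
\[
F_x=\begin{pmatrix}G_u&G_\lambda\\ \dot u_0^T&\dot\lambda_0\end{pmatrix}.
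\]
The tangent is \emph{exact} if $\|\dot x_0\|=1$ and $G_x\dot x_0=0$. The
matrix $G_x$ has rank $N$ precisely when $G_u$ is nonsingular or the
solution is a simple fold.

\subsection{GMRES and modifications of low rank}\label{sec:gmres}

Matrices and vectors have entries in $\F$, which is $\R$ or $\C$. Let
$\calp_n$ be the set of complex polynomials $q$ of degree at most $n$ with
$q(0)=1$. From the initial residual $b$, GMRES for a nonsingular matrix $A$
produces in $n$ steps the shortest vector $q(A)b$ with $q\in\calp_n$. This
is the component of $b$ orthogonal to $Ab,\dots,A^nb$, so its entries are
in $\F$. The worst-case and ideal GMRES factors are
\[
\psi_n(A)=\max_{b\in\F^N,\ \|b\|=1}\ \min_{q\in\calp_n}\|q(A)b\|,
\qquad
\phi_n(A)=\min_{q\in\calp_n}\|q(A)\| .
\]
Clearly $\psi_n\le\phi_n$. Equality holds for normal matrices
\cite{gg,lt}, but not in general \cite{toh}.

\begin{definition}
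Let $A$ and $B$ be nonsingular, of orders $N$ and $N+m$, with $m\ge0$. We
call $B$ an {\bf $r$-modification} of $A$ with $m$ borders if
\[
B=\begin{pmatrix}A+K&B_{12}\\B_{21}&B_{22}\end{pmatrix},
\qquad \rank K+m\le r .
\]
The {\bf joint condition number} is
$\kappa(A,B)=\max\{\|A\|,\|B\|\}\,\max\{\|A^{-1}\|,\|B^{-1}\|\}$.
\end{definition}

A nonsingular $F_x$ is a $1$-modification of a nonsingular $G_u$. So is the
matrix in Walker's Householder formulation of the corrector step
\cite{walker}, for which $m=0$.

\subsection{Harmonic measure}\label{sec:harm}

Green functions are a standard tool for Krylov methods \cite{dtt}, and the
potential theory below can be found in \cite{ransford}. Call a domain
$\Omega$ in the Riemann sphere \emph{admissible} if $0\in\Omega$ and
$\partial\Omega$ is a nonempty finite union of disjoint analytic Jordan
curves in $\C$. Let $\omega$ be its harmonic measure at $0$, a probability
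measure on $\partial\Omega$. Let $g$ be its Green function with pole at
$\infty$, with $g=0$ if $\infty\notin\Omega$, and put $\gamma=g(0)$.

Suppose that $\varphi\not\equiv0$ is rational, has no finite pole in
$\overline\Omega$, and is $O(|z|^j)$ at $\infty$ for some $j\in\Z$. Then
$\log|\varphi|-jg$ is subharmonic and bounded above on $\Omega\cap\C$, and
therefore
\begin{equation}\label{eq:pj}
\log|\varphi(0)|\le\int\log|\varphi|\,d\omega+j\gamma .
\end{equation}

We also need Pommerenke's form of Markov's inequality \cite{pom}. If
$\mathcal E\subset\C$ is compact and connected, with positive capacity, and
$p$ has degree at most $k$, then
$\max_{\mathcal E}|p'|\le ek^2\max_{\mathcal E}|p|/(2\,\mathrm{cap}\,\mathcal E)$.
Since $\mathrm{cap}\,\mathcal E\ge\diam\mathcal E/4$, this gives
\begin{equation}\label{eq:markov}
\max_{\mathcal E}|p'|\le\frac{2ek^2}{\diam\mathcal E}\max_{\mathcal E}|p| .
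\end{equation}

\section{Iteration Counts for Modified Matrices}\label{sec:upper}

Fix $r\ge1$, $0<\theta\le1/2$ and $0<\epsilon<1$. Let $n_\phi(k,\kappa)$ be
the least $n$ such that $\psi_n(B)\le\epsilon$ for every $A$, of any order,
with $\phi_k(A)\le\theta$, and every $r$-modification $B$ of $A$ with
$\kappa(A,B)\le\kappa$. Define $n_\psi(k,\kappa)$ in the same way from the
weaker hypothesis $\psi_k(A)\le\theta$. Write $r^*=2\lceil r/2\rceil$.

\begin{theorem}\label{th:main}
As $\min\{k,\kappa\}\to\infty$,
\begin{align*}
\frac{r^*}{4}-o(1)&\le
\frac{\log(1/\theta)}{k^2\log\kappa}\;n_\phi(k,\kappa)\le\frac{r+1}{4}+o(1),\\
\frac{r^*}{4}-o(1)&\le
\frac{\log(1/\theta)}{k^2\log\kappa}\;n_\psi(k,\kappa)\le r+1+o(1).
\end{align*}
The two bounds in the first line agree when $r$ is odd. For $r=1$ the lower
bounds persist if the pairs are restricted to $A=G_u$ and $B=F_x$ with an
exact tangent.
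\end{theorem}

The upper bounds come from the following explicit estimates.

\begin{theorem}\label{th:upper}
Let $B$ be an $r$-modification of $A$ with $m$ borders. Let
$\kappa\ge\kappa(A,B)$, $k\ge1$ and $0<\theta<\vartheta<1$. Put
\[
\mu=\frac{n+1-m}{(r+1)k},\qquad \nu=\mu-\log\bigl(k\log(5\kappa)\bigr),
\]
and assume that $\mu\ge1$.
\begin{itemize}
\item[(a)] If $\psi_k(A)\le\theta$, then
\[
\psi_n(B)\le\bigl[(6\kappa)^{k+2}\,\mu^2\,\theta^{\mu-1}\bigr]^{r+1}.
\]
\item[(b)] If $\phi_k(A)\le\theta$, then
\[
\psi_n(B)\le
\left[\frac{200\cdot9^k\,\kappa^{k/4+3}}{\vartheta-\theta}\,
\vartheta^{\nu}\right]^{r+1}.
\]
\item[(c)] Let $\Sigma\subset\C$ be a compact set that contains the
eigenvalues of $A$. Suppose that, for some $c_0\ge1$,
\[
\dist(0,\Sigma)\ge\frac{\max\{\|A\|,\|B\|\}}{\kappa},\qquad
\|(zI-A)^{-1}\|\le\frac{c_0}{\dist(z,\Sigma)}\quad(z\notin\Sigma).
\]
If some $p\in\calp_k$ satisfies $|p|\le\theta$ on $\Sigma$, then
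\[
\psi_n(B)\le
\left[\frac{1000\,c_0k^2\kappa^3}{\vartheta-\theta}\,
\vartheta^{\nu}\right]^{r+1}.
\]
\end{itemize}
\end{theorem}

For a diagonalizable $A$, part (c) applies with $\Sigma$ the spectrum and
$c_0$ the condition number of an eigenvector matrix. In particular it
applies, with $c_0=1$, to every normal $A$ with $\psi_k(A)\le\theta$. It
also applies with $c_0=1$ to a field of values that excludes $0$, once
$\kappa$ is large enough for the distance condition.

Letting $\theta\to0$ in (a) shows that $\psi_k(A)=0$ implies $\psi_n(B)=0$
for $n\ge(r+1)k+m$. For $A=I$ and $m=1$ this is the minimal polynomial
bound $\rank K+3$ of \cite{dkik}.

Three auxiliary subsections precede the proof of Theorem~\ref{th:upper} in
\S\ref{sec:proof}. Theorem~\ref{th:main} is proved in \S\ref{sec:final}.
All hypotheses are invariant under a common scaling of $A$ and $B$, so for
the rest of this section we assume
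\[
\|A\|,\|B\|\le1,\qquad\|A^{-1}\|,\|B^{-1}\|\le\kappa .
\]
We write $R(z)=(zI-A)^{-1}$. For a polynomial $p$, the function
$\Delta(z)=(p(z)I-p(A))R(z)$ is a matrix polynomial in $z$.

\subsection{A Determinant That Bounds the Residual}

The first step removes the eigenvalues of $B$ from the problem.

\begin{lemma}\label{le:det}
Let $n\ge m$, let $b\in\F^{N+m}$ be a unit vector, and let
$\epsilon_n=\min_{q\in\calp_n}\|q(B)b\|>0$. There are unit vectors
$w_1,\dots,w_d\in\F^N$, with $1\le d\le r+1$, and a rational function
$\Phi$ with poles only at eigenvalues of $A$, such that
\begin{align}
\Phi(z)&=O\bigl(|z|^{-(n+1-m)}\bigr)\quad\text{as }z\to\infty,
\label{eq:phiinf}\\
\epsilon_n&\le\kappa^{2r+2}\,|\Phi(0)|,\label{eq:phi0}\\
|\Phi(z)|&\le16^{r+1}\prod_{j=1}^d\|R(z)w_j\|
\label{eq:phibd}
\end{align}
for all $|z|\le2$ outside the spectrum of $A$.
\end{lemma}

\begin{proof}
Let $y$ be the $n$th GMRES residual divided by $\epsilon_n$. Then
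$y^*b=\epsilon_n$ and $y^*B^jb=0$ for $1\le j\le n$. Define
\[
\Phi(z)=\frac{\det(zI-B)}{\det(zI-A)}\;y^*B(zI-B)^{-1}b .
\]
By Cramer's rule the only poles are eigenvalues of $A$. For large $z$ the
last factor equals $\sum_{j>n}z^{-j}y^*B^jb$, which proves
\eqref{eq:phiinf}. Also $|\Phi(0)|=\epsilon_n|\det B/\det A|$.

Choose orthonormal $w_1,\dots,w_d\in\F^N$, with $1\le d\le r+1$, whose span
$\mathcal W$ contains the columns of $K$ and $B_{12}$ and the vector $b'$
formed by the first $N$ entries of $b$. We use the following fact twice. If
the range of $X-I$ lies in the span of the orthonormal columns $v_j$ of
$V$, then $\det X=\det(V^*XV)$, and Hadamard's inequality gives
$|\det X|\le\prod_j\|Xv_j\|$.

First take $X=(A\oplus I_m)B^{-1}$. The range of $X-I$ lies in
$\mathcal W\oplus\C^m$, and $\|X\|\le\kappa$. Hence
$|\det A/\det B|\le\kappa^{d+m}$, and \eqref{eq:phi0} follows because
$m\le r$.

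Next take
\[
X=Z\,\bigl(R(z)\oplus I_{m+1}\bigr),\qquad
Z=\begin{pmatrix}zI-B&b\\y^*B&0\end{pmatrix}.
\]
A Schur complement shows that $\det X=-\Phi(z)$. The first $N$ rows of
$X-I$ are $(-KR(z),\,-B_{12},\,b')$, so the range of $X-I$ lies in
$\mathcal W\oplus\C^{m+1}$. For $|z|\le2$ we have $\|Z\|\le4$. Therefore
$|\Phi(z)|\le4^{d+m+1}\prod_j\|R(z)w_j\|$, which implies \eqref{eq:phibd}.
\end{proof}

\subsection{Lower Bound for the Green Function}

In part (a) the GMRES polynomial for $A$ varies with the right-hand side.
We deal with this by maximizing a logarithmic mean over the unit sphere, a
device familiar from plank problems \cite{ortega}. For unit vectors
$w_1,\dots,w_d\in\F^N$ put
\[
\Pi(z)=\Bigl(\prod_{j=1}^d\|R(z)w_j\|\Bigr)^{1/d},
\qquad \Delta_0=k\kappa(3\kappa)^{k-1}.
\]

\begin{lemma}\label{le:green}
Assume $\psi_k(A)\le\theta<1$. Let $\Omega$ be an admissible domain whose
boundary lies in $|z|\le2$ and contains no eigenvalue of $A$. If
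$\Pi\ge M>0$ on $\partial\Omega$, then for every $\eta>0$
\[
e^{-k\gamma}\le(1+\eta)\Bigl(\theta+\frac{\Delta_0}{\eta M}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\tau=\eta M$. Let $x$ maximize the continuous function
\[
\Lambda(x)=\int\log\max\{\|R(z)x\|,\tau\}\,d\omega(z)
\]
over unit vectors in $\F^N$.

Let $0\ne y\in\F^N$, and let $p(z)=\prod_i(1-\alpha_iz)$ have least degree
among the minimizers of $\|p(A)y\|$ in $\calp_k$. For each $i$, the vector
$v=\prod_{j\ne i}(I-\alpha_jA)y$ is nonzero, and $\alpha_i$ minimizes
$\|v-\alpha Av\|$. Hence $|\alpha_i|\le\|v\|/\|Av\|\le\kappa$. The
telescoping identity
\[
\Delta(z)=-\sum_i\alpha_i\prod_{j<i}(1-\alpha_jz)\prod_{j>i}(I-\alpha_jA)
\]
then gives $\|\Delta(z)\|\le\Delta_0$ for $|z|\le2$.

Write $p(A)y=\|p(A)y\|\,s$ with a unit vector $s\in\F^N$. From
$p(z)R(z)=R(z)p(A)+\Delta(z)$ we get, on $\partial\Omega$,
\[
|p(z)|\,\|R(z)y\|\le\|y\|\bigl(\theta\|R(z)s\|+\Delta_0\bigr)
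\le\|y\|\Bigl(\theta+\frac{\Delta_0}{\tau}\Bigr)\max\{\|R(z)s\|,\tau\}.
\]
By \eqref{eq:pj}, $\int\log|p|\,d\omega\ge-k\gamma$. Take logarithms,
integrate, and use $\Lambda(s)\le\Lambda(x)$ to obtain
\begin{equation}\label{eq:ally}
\int\log\|R(z)y\|\,d\omega\le
k\gamma+\log\Bigl(\theta+\frac{\Delta_0}{\tau}\Bigr)+\log\|y\|+\Lambda(x).
\end{equation}

We now average over $y$. Let $t$ be a real random variable with density
$1/(\pi(1+t^2))$. For nonzero vectors $v,v'$ we claim that
\begin{equation}\label{eq:cauchy}
\log\max\{\|v\|,\|v'\|\}\le\E\log\|v+tv'\|\le\log(\|v\|+\|v'\|).
\end{equation}
Indeed, $\|v+tv'\|=\|v'\|\,|t-\zeta|$ for all real $t$, where
$\operatorname{Im}\zeta\le0$ and $|\zeta|=\|v\|/\|v'\|$. Poisson's formula
for the upper half-plane gives $\E\log|t-\zeta|=\log|\mathrm i-\zeta|$, and
$\max\{1,|\zeta|\}\le|\mathrm i-\zeta|\le1+|\zeta|$.

Take $y=x+\eta tw_j$, with $j$ uniform on $\{1,\dots,d\}$ and independent
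of $t$. By \eqref{eq:cauchy}, $\E\log\|y\|\le\log(1+\eta)$, and on
$\partial\Omega$
\[
\E\log\|R(z)y\|\ge\frac1d\sum_{j=1}^d
\log\max\{\|R(z)x\|,\eta\|R(z)w_j\|\}
\ge\log\max\{\|R(z)x\|,\tau\}.
\]
Fubini's theorem applies because $\log\|R(z)y\|-\log\|y\|$ is bounded for
$z\in\partial\Omega$. So the expectation of the left side of
\eqref{eq:ally} is at least $\Lambda(x)$. Cancelling $\Lambda(x)$ proves
the lemma.
\end{proof}

\subsection{The Resolvent on a Lemniscate}

In parts (b) and (c) we have a single polynomial
$p(z)=\prod_i(1-\alpha_iz)$, with $\|p(A)\|\le\theta$ or with
$|p|\le\theta$ on $\Sigma$. If $|\alpha|\ge2\kappa$, then
$\|(I-\alpha A)v\|\ge\|v\|$ for all $v$, and in case (c)
$|1-\alpha z|\ge1$ on $\Sigma$. Such factors can be deleted, so we assume
\begin{equation}\label{eq:roots}
|\alpha_i|\le2\kappa\quad\text{for all }i .
\end{equation}
The polynomial is not constant, since $\theta<1$, and $|p|\le\theta$ on the
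spectrum of $A$.

Let $\hat p(z)$ be the infimum, over all paths from $0$ to $z$, of the
maximum of $|p|$ along the path. Thus $\hat p\ge1$. The next two lemmas say
that on the lemniscate $|p|=\vartheta$ the resolvent is controlled by
$\hat p$, and that $\hat p$ is seldom large.

\begin{lemma}\label{le:res}
If $|z|\le2$ and $|p(z)|=\vartheta$, then $\|R(z)\|\le M\hat p(z)$, where
\[
M=\frac{4\cdot9^k\kappa^{k/4+1}}{\vartheta-\theta}\ \text{ in case (b)},
\qquad
M=\frac{8e\,c_0k^2\kappa}{\vartheta-\theta}\ \text{ in case (c)}.
\]
\end{lemma}

\begin{proof}
In case (b), $R(z)=(p(z)I-p(A))^{-1}\Delta(z)$, so
$\|R(z)\|\le\|\Delta(z)\|/(\vartheta-\theta)$. For $|\zeta|\le1/(2\kappa)$
we have $\|R(\zeta)\|\le2\kappa$ and $|p(\zeta)|\le2^k$, whence
\begin{equation}\label{eq:inner}
\|\Delta(\zeta)\|\le4\kappa\,2^k .
\end{equation}
This settles the case $|z|\le1/(2\kappa)$. Otherwise write
$|z|=2(4\kappa)^{-t}$ with $0\le t\le1$.

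Let $p^\circ(\zeta)=\prod_i(1-|\alpha_i|\zeta)$. Then
$|p^\circ(|\zeta|)|\le|p(\zeta)|$. Every path from $0$ to $z$ meets every
circle about $0$ of radius at most $|z|$, so $|p^\circ|\le\hat p(z)$ on
$[0,|z|]$. Chebyshev's inequality for the growth of a polynomial outside an
interval gives
\[
\max_{|\zeta|=2}|p(\zeta)|\le p^\circ(-2)
\le\Bigl(2+\frac8{|z|}\Bigr)^k\hat p(z)\le6^k(4\kappa)^{tk}\,\hat p(z).
\]
On $|\zeta|=2$ we have $\|R(\zeta)\|\le1$, and so
$\|\Delta(\zeta)\|\le2\cdot6^k(4\kappa)^{tk}\hat p(z)$. We interpolate
between this and \eqref{eq:inner} with the three circles theorem. Since
$t(1-t)\le1/4$,
\[
\|\Delta(z)\|\le(4\kappa\,2^k)^t
\bigl(2\cdot6^k(4\kappa)^{tk}\hat p(z)\bigr)^{1-t}
\le4\kappa\,6^k(4\kappa)^{k/4}\,\hat p(z).
\]
The claim follows from $6\cdot4^{1/4}<9$.

In case (c), let $U$ be the component of $\{|p|<2\hat p(z)\}$ that contains
$0$. It contains $z$ and, by the minimum modulus principle, a zero of $p$.
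Hence $\diam U\ge1/(2\kappa)$ by \eqref{eq:roots}, and \eqref{eq:markov}
gives $|p'|\le8ek^2\kappa\,\hat p(z)$ on $\overline U$. Follow a segment
from $z$ to a point of $\Sigma$. If it stays in $U$, then $|p|$ falls from
$\vartheta$ to at most $\theta$. If not, $|p|$ rises to $2\hat p(z)\ge2$ at
the first exit. In both cases $|p|$ changes by at least $\vartheta-\theta$
within $\overline U$. Therefore
$\dist(z,\Sigma)\ge(\vartheta-\theta)/(8ek^2\kappa\,\hat p(z))$, and the
resolvent hypothesis completes the proof.
\end{proof}

\begin{lemma}\label{le:lemn}
Suppose that $p'$ has no zero on $|p|=\vartheta$, and put
$a=\log(1/\vartheta)$. Then $\Omega=\{|p|>\vartheta\}\cup\{\infty\}$ is
admissible, $\gamma\ge a/k$, and
\[
\int_{|z|\le2}\log\hat p\,d\omega\le1+a\log\bigl(k\log(5\kappa)\bigr).
\]
\end{lemma}

\begin{proof}
By the maximum principle $\Omega$ is connected. Its Green function is
$\log(|p|/\vartheta)/\deg p$, so $\gamma\ge a/k$.

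For $s>0$ let $U_s=\{\hat p<e^s\}$. This is the component of $\{|p|<e^s\}$
that contains $0$. Consider the harmonic measure of
$\partial\Omega\setminus U_s$ as a function on $\Omega\cap U_s$. It tends
to $0$ on $\partial\Omega\cap U_s$ and is at most $1$ on $\partial U_s$.
The harmonic function $\log(|p|/\vartheta)/(a+s)$ equals $0$ on the first
set and $1$ on the second. Comparing the two at the origin gives
\[
\omega\{\hat p\ge e^s\}\le\frac a{a+s}.
\]
By \eqref{eq:roots}, $\log\hat p\le s_0:=k\log(5\kappa)$ on $|z|\le2$, and
$s_0>1$. Hence the integral is at most
$\int_0^{s_0}a(a+s)^{-1}ds\le1+a\log s_0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}\label{sec:proof}

Fix a unit vector $b$ with $\epsilon_n>0$, and take $\Phi$ and the $w_j$
from Lemma~\ref{le:det}.

\medskip
\noindent\emph{Part (a).}
Each $R(z)w_j$ is a rational function that has a pole and satisfies
$\|R(z)w_j\|\ge1/(|z|+1)$. So $\Pi$ extends to a continuous map from the
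sphere to $[0,\infty]$ that takes the value $\infty$. Moreover
$\Pi(0)\le\kappa$, and $\Pi\le1$ for $|z|\ge2$.

Let $M>\Delta_0\mu^2/\theta$, so that $M>\kappa$. By Sard's theorem, almost
every such $M$ is a regular value of $\Pi$ that is not taken at an
eigenvalue of $A$. For such $M$, the component $\Omega$ of $\{\Pi<M\}$ that
contains $0$ satisfies the hypotheses of Lemma~\ref{le:green}. With
$\eta=1/\mu$ the lemma gives $e^{-k\gamma}\le\theta(1+1/\mu)^2$, and hence
\[
e^{-(n+1-m)\gamma}\le\bigl[e^2\theta^\mu\bigr]^{r+1}.
\]
By \eqref{eq:phibd}, $\Phi$ has no pole in $\overline\Omega$, and
$|\Phi|\le(16M)^{r+1}$ on $\partial\Omega$. Now \eqref{eq:pj},
\eqref{eq:phiinf} and \eqref{eq:phi0} yield
\[
\epsilon_n\le\bigl[16e^2\kappa^2M\,\theta^\mu\bigr]^{r+1}.
\]
Let $M$ decrease to $\Delta_0\mu^2/\theta$. Since
$16e^2k\,3^{k-1}\le6^{k+2}$, part (a) follows.

\medskip
\noindent\emph{Parts (b) and (c).}
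The bounds are continuous in $\vartheta$, so we may assume that
Lemma~\ref{le:lemn} applies. Let $\Omega$ be the domain of that lemma. Its
closure contains no eigenvalue of $A$. On the part of $\partial\Omega$ in
$|z|\le2$, Lemma~\ref{le:res} and \eqref{eq:phibd} give
$|\Phi|\le(16M\hat p)^{r+1}$. For $|z|\ge2$, the maximum principle and
\eqref{eq:phibd} on $|z|=2$ give $|\Phi|\le16^{r+1}$. Since $M\ge1$, we
conclude from \eqref{eq:pj}, \eqref{eq:phiinf} and Lemma~\ref{le:lemn} that
\[
\log|\Phi(0)|\le(r+1)\Bigl[\log(16M)+1+a\log\bigl(k\log(5\kappa)\bigr)-a\mu\Bigr].
\]
By \eqref{eq:phi0},
$\epsilon_n\le[16e\,\kappa^2M\,\vartheta^\nu]^{r+1}$. Insert the two values
of $M$, and note that $64e<200$ and $128e^2<1000$. \qed

\section{Newton-GMRES and Simple Folds}\label{sec:newton}

At a fold $G_u$ is singular and cannot serve as the matrix $A$. We
therefore allow $A$ to differ from a compression of $G_u$ by a matrix of
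low rank. The splitting of \cite{dkik} is the case $j=0$, $A=I+E$ of the
next result.

\begin{corollary}\label{co:fold}
Let $L\ge1$, and suppose that at the current Newton iterate
\begin{itemize}
\item the $N$ singular values of $G_x$ lie in $[1/L,L]$;
\item $\|\dot x_0-t\|\le1/(2L)$ for a unit null vector $t$ of $G_x$;
\item $Q^TG_uQ=A+K$, where $Q$ has $N-j$ orthonormal columns and
$\|A\|,\|A^{-1}\|\le L$;
\item $\psi_k(A)\le1/2$.
\end{itemize}
Put $r=\rank K+j+1$. There is an absolute constant $C$ such that GMRES for
$F_x$ reduces every residual by the factor $\epsilon\in(0,1)$ within
\[
Ck\bigl(rk\log(2L)+\log(1/\epsilon)\bigr)
\]
iterations. If $A$ is normal, it does so within
\[
Ck\bigl(r\log(2kL)+\log(1/\epsilon)\bigr)
\]
iterations.
\end{corollary}

\begin{proof}
If the last row of $F_x$ were $t^T$, its singular values would be those of
$G_x$ together with $1$. Hence $\|F_x\|\le2L$ and $\|F_x^{-1}\|\le2L$.
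Completing $Q$ to an orthogonal matrix shows that $F_x$ is orthogonally
similar to an $r$-modification of $A$ with $j+1$ borders. The joint
condition number is at most $4L^2$.

For the first bound use Theorem~\ref{th:upper}(a) with $\theta=1/2$,
together with $\mu^22^{-(\mu-1)/2}\le7$. For the second use
Theorem~\ref{th:upper}(c) with $\Sigma$ the spectrum of $A$, $c_0=1$,
$\theta=1/2$ and $\vartheta=3/4$.
\end{proof}

The first hypothesis holds uniformly near a compact arc of regular points
and simple folds, and \cite[\S3]{dkik} estimates the smallest singular
value in question. At a fold where $0$ is an algebraically simple
eigenvalue of $G_u$, we can let the columns of $Q$ span the range of $G_u$
and take $K=0$. Then $r=2$, and the last hypothesis says that $k$ GMRES
steps halve the residual of every consistent system with the singular
matrix $G_u$.

\section{Example: Weighted Cyclic Shifts}\label{sec:example}

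We now show that the quadratic term occurs. The cyclic shift is a classical
example of GMRES stagnation \cite{nrt}. Here we use two weighted shifts. A
modification of rank one cuts the first in two, which moves $k/2$
eigenvalues toward the origin. The second makes each of these eigenvalues
cost at least order $k$ iterations.

\begin{theorem}\label{th:lower}
Let $k\ge6$ be even, $0<\theta\le1/2$, $\kappa\ge2000$, and $r,n\ge1$.
There are real matrices $A$ and $B$ with
\[
\|I-A^k\|\le\theta,\qquad\rank(B-A)\le r,\qquad\kappa(A,B)\le\kappa,
\]
such that
\begin{equation}\label{eq:lower}
\psi_n(B)\ge\left[1+12\Bigl(\frac{1+2^{-k}}\theta\Bigr)^{n/k}
\Bigl(\frac{500}\kappa\Bigr)^{r^*k/4}\right]^{-1}.
\end{equation}
For $r=1$, the rank condition can be replaced by the requirement that
$A=G_u$ and $B=F_x$ for a continuation problem with an exact tangent.
\end{theorem}

For instance, with $r=1$, $\theta=1/2$, $\kappa=2000$ and $n=k^2/2$, the
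bound gives $\psi_n(F_x)\ge1-13\cdot2^{-k/2}$. The example in the
introduction is the case $k=100$. The bound applies to every method whose
$n$th residual is $q(B)b$ with $q\in\calp_n$, including restarted GMRES.

\subsection{A Block That Controls the Coefficients}

Write $k=2h$, and number coordinates from $0$. Let $C_J$ be the cyclic
shift of order $J$. For $\sigma>0$ define $D(\sigma)$ on $\R^k$, with
indices modulo $k$, by
\[
D(\sigma)e_i=\sigma e_{i+1}\quad(0\le i<h),\qquad
D(\sigma)e_i=\sigma^{-1}e_{i+1}\quad(h\le i<k).
\]
Then $D(\sigma)^k=I$, and $D(\sigma)^ie_0=\sigma^{\min\{i,k-i\}}e_i$ for
$0\le i<k$.

Fix $J>n/k$, and let $Y=(I-\theta C_J)^{1/k}$ be given by the binomial
series. This matrix is real and normal, with singular values between
$(1-\theta)^{1/k}$ and $(1+\theta)^{1/k}$. For $0<\sigma\le1$ put
$H=D(1/\sigma)\otimes Y$. Then
\[
H^k=I\otimes(I-\theta C_J),\qquad\|I-H^k\|=\theta,\qquad
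\|H\|,\|H^{-1}\|\le2/\sigma .
\]
Abbreviate $\chi=(1+2^{-k})/\theta$, and note that $\chi\ge2$.

\begin{lemma}\label{le:stag}
Let $0<\rho\le1/4$ and $\ell\ge1$. Let $T$ be a real matrix and $f$ a real
unit vector such that $f^TT^jf=\rho^j$ when $\ell$ divides $j$, and
$f^TT^jf=0$ otherwise. Then $\psi_n(H\oplus T)\ge1/(1+\beta)$, where
\[
\beta=4\chi^{n/k}\sum_{t\ge1}\sigma^{\dist(t\ell,k\Z)}(2\rho)^{t\ell}.
\]
\end{lemma}

\begin{proof}
Let $q(z)=\sum_jq_jz^j\in\calp_n$, and write
\[
q(z)=\sum_{i=0}^{k-1}z^iQ_i(z^k),\qquad
Q_i(\zeta)=\sum_{0\le j\le n/k}c_{ij}\Bigl(\frac{1-\zeta}\theta\Bigr)^j .
\]
For $v=e_0\otimes e_0$ we have
\[
q(H)v=\sum_{i=0}^{k-1}\sigma^{-\min\{i,k-i\}}\,
e_i\otimes Y^i\sum_jc_{ij}e_j .
\]
Since $\|Y^{-i}\|\le2$ for $i<k$, it follows that
$|c_{ij}|\le2\sigma^{\min\{i,k-i\}}\|q(H)v\|$. On the circle
$|\zeta|=2^{-k}$ this gives
$|Q_i(\zeta)|\le4\chi^{n/k}\sigma^{\min\{i,k-i\}}\|q(H)v\|$. By Cauchy's
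estimate for the coefficients of the $Q_i$,
\[
|q_j|\le4\chi^{n/k}\,2^j\sigma^{\dist(j,k\Z)}\,\|q(H)v\|
\quad\text{for all }j .
\]
Now $f^Tq(T)f=1+\sum_{t\ge1}q_{t\ell}\rho^{t\ell}$, and so
\[
1\le\|q(T)f\|+\beta\|q(H)v\|\le(1+\beta)\,\|q(H\oplus T)b\|,
\qquad b=\frac{(\sqrt\beta\,v,\;f)}{\sqrt{1+\beta}},
\]
by the Cauchy--Schwarz inequality. The unit vector $b$ does not depend
on $q$.
\end{proof}

To prove Theorem~\ref{th:lower} we take
\[
\sigma=\rho=(125/\kappa)^{1/2}\le1/4,\qquad\ell=rh .
\]
If $r$ is even, the sum in $\beta$ is at most $2(2\rho)^{rh}$. If $r$ is
odd, its first term is $\rho^h(2\rho)^{rh}$ and the others add up to at
most $2(2\rho)^{2rh}$. In both cases the sum is at most
\[
3(2\rho)^{r^*h}=3(500/\kappa)^{r^*k/4},
\]
and the lemma gives \eqref{eq:lower} for $B=H\oplus T$. It remains to
construct $T$, together with a matrix $A_2$ such that $A_2^k=I$. We then
set $A=H\oplus A_2$, so that $\|I-A^k\|=\theta$.

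\subsection{Updates of Rank $r$}

Let $A_2$ be the direct sum of $r$ copies of $D(\rho)$, with basis vectors
$e_j^{(i)}$ and $i$ taken modulo $r$. Let $P$ be the permutation matrix
that exchanges $e_h^{(i)}$ and $e_0^{(i+1)}$ for each $i$, and put
$T=A_2P$. Then $T-A_2$ has rank $r$, and
$\kappa(A,B)\le4\rho^{-2}\le\kappa$. Moreover
\[
Te_j^{(i)}=\rho e_{j+1}^{(i)}\quad(1\le j<h),\qquad
Te_h^{(i)}=\rho e_1^{(i+1)} .
\]
Thus $T$ acts as $\rho C_{rh}$ on these $rh$ orthonormal vectors, and
$f=e_1^{(0)}$ satisfies the hypothesis of Lemma~\ref{le:stag}. This proves
the first assertion of Theorem~\ref{th:lower}.

\subsection{A Continuation Problem}

Now let $r=1$. Define a basis of $\R^k$ by
\[
a_0=e_h-2e_0,\qquad a_{h-1}=e_{h-1}+\sqrt2\rho\,e_0,\qquad a_h=e_h-e_0,
\]
and $a_j=e_j$ for all other $j$. The matrix $S$ with columns $a_j$ differs
from the identity in one $3\times3$ block. This block and its inverse have
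squared Frobenius norms $8+2\rho^2$ and $8+4\rho^2$, so
$\|S\|,\|S^{-1}\|\le3$. Put $A_2=SD(\rho)S^{-1}$. Then $A_2^k=I$ and
$\|A\|,\|A^{-1}\|\le9/\rho$.

Let $w=(0,e_0)$, in the block form of $A=H\oplus A_2$, and consider
\[
G(u,\lambda)=A(u-\lambda w).
\]
Here $G_u=A$. The solution path is the line $u=\lambda w$, with unit
tangent $(w,1)/\sqrt2$. Hence
\[
F_x=(A\oplus1)\begin{pmatrix}I&-w\\w^T/\sqrt2&1/\sqrt2\end{pmatrix}
=H\oplus T,\qquad
T=\begin{pmatrix}A_2&-A_2e_0\\e_0^T/\sqrt2&1/\sqrt2\end{pmatrix}.
\]
The second factor in the product has singular values $1$ and $\sqrt2$.
Therefore $\kappa(G_u,F_x)\le81\sqrt2\,\rho^{-2}\le\kappa$.

Put $x_j=(a_j,0)$ for $1\le j<h$, and $x_h=(a_h,1)$. We have
$A_2a_j=\rho a_{j+1}$ for $0\le j<h$. The number $e_0^Ta_j$ is $0$ for
$1\le j\le h-2$ and $\sqrt2\rho$ for $j=h-1$. It follows that
$Tx_j=\rho x_{j+1}$ for $1\le j<h$. Since $a_h-e_0=a_0$ and
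$e_0^Ta_h=-1$, we also have $Tx_h=(A_2a_0,0)=\rho x_1$.

Because $h\ge3$, the vector $f=x_1=(e_1,0)$ has norm one and is orthogonal
to $x_2,\dots,x_h$. So Lemma~\ref{le:stag} applies with $\ell=h$, and the
proof of Theorem~\ref{th:lower} is complete. \qed

\medskip
The right-hand side in this example has last entry zero. It is therefore a
Newton residual at a point that satisfies the arclength equation.

\subsection{Proof of Theorem \ref{th:main}}\label{sec:final}

Here $r$, $\theta$ and $\epsilon$ are fixed, and
$k+\log\kappa=o(k\log\kappa)$.

In Theorem~\ref{th:upper}(b) choose $\vartheta=(1+1/k)\theta$. The bound is
at most $\epsilon$ as soon as
\[
\mu\log(1/\vartheta)\ge\tfrac14k\log\kappa+O(k+\log\kappa).
\]
Since $n=(r+1)k\mu+m-1$ and $m\le r$, this proves the upper bound for
$n_\phi$. In the same way, the bound in Theorem~\ref{th:upper}(a) is at
most $\epsilon$ for a $\mu$ with
$\mu\log(1/\theta)=k\log\kappa+O(k+\log\kappa)$. This proves the upper
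bound for $n_\psi$.

For the lower bounds, replace $k$ by $k-1$ if $k$ is odd. The matrix $A$ of
Theorem~\ref{th:lower} satisfies $\psi_k(A)\le\phi_k(A)\le\theta$. By
\eqref{eq:lower}, $\psi_n(B)>\epsilon$ whenever
\[
\frac nk\log\frac{1+2^{-k}}\theta<
\frac{r^*k}4\log\frac\kappa{500}+\log\frac{1-\epsilon}{12\epsilon}.
\]
This gives both lower bounds, and the last assertion of
Theorem~\ref{th:lower} gives the statement about $F_x$. \qed

\medskip
Lemma~\ref{le:stag} also shows that the estimate for normal matrices is
nearly optimal. Take $\sigma=1$, $\rho=2/\kappa$ with $\kappa\ge8$,
$A=H\oplus I_r$ and $B=H\oplus\rho C_r$. Then $A$ is normal,
$\kappa(A,B)\le\kappa$, and $\beta\le8\chi^{n/k}(4/\kappa)^r$. For fixed
$\theta$ and $\epsilon$ and large $\kappa$, order $rk\log\kappa$ iterations
are thus necessary, while $O(rk\log(k\kappa))$ suffice. We have not
determined whether the term $\log k$ is needed. The leading constants of
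$n_\psi$, and of $n_\phi$ for even $r$, also remain open.

\end{document}
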